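\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\relu}{\mathit{relu}}
\newcommand{\emb}{\mathit{emb}}
\newcommand{\gate}{\mathit{gate}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\low}{\mathit{low}}
\newcommand{\up}{\mathit{up}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}
\newcommand{\code}{\mathit{code}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\off}{\mathit{off}}
\newcommand{\Sti}{\mathfrak{S}_{\mathrm{ti}}}
\newcommand{\Sdiag}{\mathfrak{S}_{\mathrm{diag}}}
\newcommand{\Sst}{\mathfrak{S}_{\mathrm{st}}}
\newcommand{\Spow}[1]{\mathfrak{S}_{\mathrm{pow}}^{#1}}
\newcommand{\SATlen}{\textup{\textsc{ssmSAT}}^{\leq}_{\mathrm{bin}}}
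\newcommand{\SATfix}{\textup{\textsc{ssmSAT}}^{\mathrm{fix}}}
\newcommand{\SATun}{\SATfix_{\mathrm{un}}}
\newcommand{\SATbin}{\SATfix_{\mathrm{bin}}}

\title{Tight Complexity Bounds for Satisfiability in\\ State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of deciding whether a State Space Model (SSM)
accepts some input, in the settings left open by Alsmann and Lange. The problem
is NEXPTIME-complete for a context length given in binary, and
EXPSPACE-complete for quantised SSM with a bit-width given in binary. The best
earlier lower bounds for both problems were PSPACE for diagonal SSM and NP for
time-invariant SSM. Our lower bounds hold for gates that are time-invariant,
diagonal and contracting at once, and for very small models. For bounded context
length, one layer with a linear read-out suffices, and there is a sharp
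threshold: for one layer whose gate entries are powers of $1/2$, the problem is
PSPACE-complete in dimensions one and two and NEXPTIME-complete from dimension
three on. For quantised SSM, two layers of dimension five with fixed gates
suffice, under every standard rounding mode and without any overflow. We also
obtain PSPACE-completeness for time-invariant SSM with unary or constant
bit-width.
\end{abstract}

\section{Introduction}

State Space Models (SSM) \cite{S4,Mamba} process a sequence by alternating
linear recurrences with position-wise neural networks. In contrast to a classical
recurrent network, an SSM never feeds the result of an activation function back
into the state from which it was computed. In the simplest variants, each
coordinate of the state is just a geometrically discounted sum of its inputs.
One may hope that so little structure makes formal verification easier. The
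basic test case is satisfiability: given an SSM, is there a word that it
accepts?

Alsmann and Lange \cite{AL} proved this problem undecidable and studied two
decidable restrictions, bounded context length and fixed-width arithmetic. When
the length or the bit-width is written in binary, their algorithms run in
NEXPTIME and EXPSPACE, respectively. Their lower bounds for these problems are
PSPACE for diagonal gates that depend on the input and NP for time-invariant
gates. They ask whether the EXPSPACE bound is tight, given that only the
bit-width is encoded succinctly, and whether input-dependent gates make the
problem harder.

In this paper, we answer both questions. The upper bounds are tight, and they
remain tight when every gate is a constant diagonal matrix with diagonal entries
strictly between $0$ and $1$. For bounded context length we also locate the
dimension at which the full complexity appears. Both main reductions compare
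coordinates that decay at different rates. Such a comparison relates positions
that are exponentially far apart, although no network of polynomial size could
extract a digit that lies so deep in a state.

\paragraph{Related Work.}
The closest work is \cite{AL}, whose model and decision problems we adopt. We
know of no later improvement of its bounds. Other work on SSM concerns
expressive power \cite{MPS,SVH,ANL}, including its dependence on the arithmetic
\cite{NCB}. Tiling problems were used for the satisfiability of transformer
encoders by S\"alzer et al.~\cite{SAL}, and binary bit-widths are studied for
feedforward networks in \cite{ALS}. Bournez et al.~\cite{BCW} prove that
reachability with a binary time bound is NEXPTIME-complete for iterated ReLU
networks of width four. Their simulation has the activation function inside the
loop, which SSM do not allow.

A single coordinate of an SSM computes a discounted sum in the sense of Boker et
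al.~\cite{BHO}. Closely related one-dimensional reachability problems are known
to be PSPACE-complete \cite{JK,Aff}, and we include the case of dimension one
only to complete our classification. Baier et al.~\cite{Baier} prove
PSPACE-completeness for a class of rounded linear systems without input. Two of
our tools are classical: reading digits of a state with a small network
\cite{SS,SVH}, and the dead band of a rounded first-order filter \cite{OS}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Rational numbers are written as fractions of binary integers, and the size of an
object is the length of its description. We write $[P]$ for $1$ if $P$ holds and
for $0$ otherwise. Hardness refers to polynomial-time many-one reductions.

\paragraph{Feedforward Neural Networks.}
A feedforward neural network (FNN) consists of layers of nodes
$\relu(c_0+\sum_i c_ix_i)$ with rational parameters, where $\relu(x)=\max(0,x)$.
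Identity nodes carry non-negative values to later layers, so we may let a node
use any earlier node. On Boolean values, $\relu(1-x)$ is negation and
$\relu(x+y-1)$ is conjunction. Hence Boolean circuits translate into FNN in
polynomial time.

\paragraph{State Space Models.}
As in \cite{AL}, a layer of dimension $d$ is a tuple
$(\bs h_0,\gate,\inc,\phi)$. It maps $\bs x_1\cdots\bs x_k$ to
$\bs z_1\cdots\bs z_k$, with all vectors in $\mathbb Q^d$, by
\[
 \bs h_t=\gate(\bs x_t)\cdot\bs h_{t-1}+\inc(\bs x_t),\qquad
 \bs z_t=\phi(\bs h_t,\bs x_t).
\]
Here $\gate(\bs x_t)$ is a $d\times d$ matrix, $\gate$ and $\inc$ are given by
affine maps or FNN, and $\phi$ is an FNN. An SSM $\mathcal S$ over an alphabet
$\Sigma$ applies an embedding $\emb\colon\Sigma\to\mathbb Q^d$ to each letter of
a word $w\in\Sigma^+$ and passes the result through its layers in turn. An
output FNN then maps the last vector to a number $\mathcal S(w)$. The word is
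\emph{accepted} if $\mathcal S(w)=1$.

\paragraph{Fixed-Width Arithmetic.}
An \emph{arithmetic} is a finite set $F\subset\mathbb Q$ with a map
$\rd\colon\mathbb Q\to F$ that fixes $F$. To evaluate an SSM over it, we apply
$\rd$ to each constant and after each addition and multiplication. The terms of
a sum may be added in any fixed order. The arithmetic has \emph{resolution} $p$
if, with $u=2^{-p}$,
\begin{itemize}
\item $F$ contains all multiples of $u$ in $[-8,8]$, and no other number in
$[4,8]$, and
\item on $[-8,8]$, the map $\rd$ rounds up, down, towards zero, away from zero,
or to a nearest element with any rule for ties.
\end{itemize}
Nothing is assumed about overflow. Fixed-point arithmetic with a sign bit, at
least four integer bits and $p$ fractional bits has resolution $p$. So do the
usual binary floating-point formats with $p+3$ significant bits. For example,
bfloat16 has resolution $5$.

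We often use two facts about an operation whose exact result lies in $[-8,8]$.
Its rounding error is less than $u$. Also, a non-strict upper or lower bound on
the exact result that is a multiple of $u$ remains valid after rounding.

For problems with a bit-width we fix a \emph{family} $(F_b)$ of arithmetics with
a common rounding mode. The elements of $F_b$ are encoded by $b$ bits, and the
operations take time polynomial in $b$. The family is \emph{fine} if there is an
$\varepsilon>0$ such that $F_b$ has resolution at least $b^\varepsilon$ for all
large $b$. This holds for the formats above whenever a fixed proportion of the
bits goes to the fractional part or the significand. Fixed-point families that
are not fine are treated in Theorem~\ref{thm:split}.

\paragraph{Tilings.}
A \emph{tile} $\tau$ has a left and a right colour in $\mathbb N$, and lower and
upper colours $\low(\tau),\up(\tau)\in\{0,1,2\}$. A \emph{row} of width $N\ge1$
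over a finite set $T$ of tiles is a sequence $R=\tau_0\cdots\tau_{N-1}$ with the
following properties. The left colour of $\tau_0$ and the right colour of
$\tau_{N-1}$ are $0$. For $s<N-1$, the right colour of $\tau_s$ is non-zero and
equals the left colour of $\tau_{s+1}$. We write $\low(R)$ and $\up(R)$ for the
words of lower and upper colours. A \emph{tiling} of width $N$ and height
$H\ge1$ is a sequence of rows $R_0,\dots,R_{H-1}$ of width $N$ with
\[
 \low(R_0)=0^N,\qquad \low(R_{i+1})=\up(R_i)\ \ (i<H-1),\qquad \up(R_{H-1})=0^N .
\]
Our Turing machines are nondeterministic, have one one-sided tape, and move
their head in every step. They accept by erasing the tape and entering a final
state on the first cell. The next lemma is a version of the standard encoding
\cite{vEB}. It is proved in the appendix.

\begin{lemma}\label{lem:tiling}
For every Turing machine $M$ there are a constant $c$ and a polynomial-time map
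from inputs $x$ to tile sets $T_x$ with the following properties. If $T_x$ has a
tiling of any size, then $M$ accepts $x$. If $M$ accepts $x$ within $t$ steps
and $S\ge|x|+2$ cells, then $T_x$ has a tiling of width $cS$ and height at most
$t+2$.
\end{lemma}

\paragraph{Powers of Two and Three.}
We need the following special case of Baker's lower bound for linear forms in
logarithms, applied to $i\log3-j\log2$.

\begin{theorem}[{\cite[Theorem 3.1]{Baker}}]\label{thm:baker}
There is an integer $\kappa\ge1$ such that $|3^i2^{-j}-1|\ge(i+1)^{-\kappa}$ for
all integers $i\ge1$ and $j$.
\end{theorem}

\paragraph{Connectivity of Solutions.}
The lower bound for constant bit-width starts from the following problem.

\begin{theorem}[\cite{GKMP}]\label{thm:gkmp}
Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to
decide whether one can be turned into the other by flipping one variable at a
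time, passing through satisfying assignments only.
\end{theorem}

\section{Overview}

An SSM is \emph{time-invariant} (class $\Sti$) if each of its gates is a
constant matrix. It is \emph{diagonal} (class $\Sdiag$) if its gates take only
diagonal values. We call an SSM \emph{stable} (class $\Sst$) if, in every layer,
$\inc$ is the identity and the gate is a constant diagonal matrix with diagonal
entries in $(0,1)$. The class $\Spow d$ consists of the stable SSM with one
layer of dimension $d$ in which these entries are powers of $1/2$. Thus
\[
 \Spow d\subseteq\Sst\subseteq\Sti\cap\Sdiag .
\]

For a class $\mathfrak S$, the problem $\SATlen[\mathfrak S]$ asks whether a
given $\mathcal S\in\mathfrak S$, evaluated exactly, accepts a word of length at
most $n$, where $n$ is given in binary. The problems $\SATun[\mathfrak S]$ and
$\SATbin[\mathfrak S]$ ask whether $\mathcal S$ accepts any word over $F_b$,
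where $b$ is given in unary or in binary. In $b$-$\SATfix[\mathfrak S]$ the
bit-width is a constant. Table~\ref{tab:results} compares our results with those
of \cite{AL}. It omits unary context length, for which \cite{AL} leaves no gap.

\begin{table}[t]
\caption{Earlier lower bounds and the results of this paper, which hold for each
of $\Sst$, $\Sti$ and $\Sdiag$. The second row assumes resolution at least $5$.
The last two rows assume a fine family.}\label{tab:results}
\medskip\centering\small
\begin{tabular}{lcccl}
\toprule
 & \multicolumn{2}{c}{lower bound in \cite{AL}} & \multicolumn{2}{c}{this paper}\\
 & $\Sti$ & $\Sdiag$ & complete for & hard already with\\
\midrule
context length (binary) & NP & PSPACE & NEXPTIME & 1 layer, dimension 3\\
\midrule
constant bit-width & none & PSPACE & PSPACE & 2 layers\\
bit-width (unary) & NP & PSPACE & PSPACE & 2 layers, dimension 5\\
bit-width (binary) & NP & PSPACE & EXPSPACE & 2 layers, dimension 5\\
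\bottomrule
\end{tabular}
\end{table}

Our first main result (Corollary~\ref{cor:length}) is that $\SATlen[\Spow d]$ is
PSPACE-complete for $d\le2$ and NEXPTIME-complete for every $d\ge3$. Number the
positions of a word from its end. With two decay rates, an SSM can relate
position $j$ to position $\rho j$ for one ratio $\rho$. Section~\ref{sec:upper}
shows that such constraints can be checked in polynomial space. Three rates
provide both ratios $3/2$ and $3/4$. These move a block of letters around the
word like an irrational rotation, and Theorem~\ref{thm:baker} keeps
exponentially many of its images disjoint. In Section~\ref{sec:length}, these
images become the rows of a tiling.

Our second main result (Corollary~\ref{cor:width}) is the EXPSPACE-completeness
of $\SATbin$. Here the tiling may have doubly exponentially many rows. They are
written one after the other, and each must be compared with its predecessor. In
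Section~\ref{sec:width} we obtain the required translation by composing two
scalings with different centres. Every comparison has a margin larger than all
rounding errors, and a second layer remembers whether a comparison has failed.

\section{Upper Bounds}\label{sec:upper}

The general upper bounds come from guessing a word and evaluating the SSM on it.

\begin{theorem}[{\cite[Theorems 9, 11 and 12]{AL}}]\label{thm:known}
Let $\mathfrak S=\Sti\cup\Sdiag$. Then $\SATlen[\mathfrak S]$ is in NEXPTIME,
$b$-$\SATfix[\mathfrak S]$ and $\SATun[\mathfrak S]$ are in PSPACE, and
$\SATbin[\mathfrak S]$ is in EXPSPACE.
\end{theorem}

The first bound includes the cost of exact arithmetic. Over a common
denominator, each layer multiplies the bit length of the values by a polynomial
in $n$ and the size of the SSM, so bit lengths stay exponential. We improve this
bound for one layer with two decay rates.

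\begin{theorem}\label{thm:two}
$\SATlen$ is in PSPACE for the SSM in $\bigcup_d\Spow d$ whose gate has at most
two distinct diagonal entries.
\end{theorem}

\begin{proof}
Let the diagonal entries of the gate $A$ be among $2^{-\alpha}$ and
$2^{-\beta}$, where $1\le\alpha<\beta$ are polynomially bounded. By Savitch's
theorem, a nondeterministic algorithm suffices. On the word
$a_{k-1}\cdots a_1a_0$ the last state is
\begin{equation}\label{eq:state}
 \bs h=A^k\bs h_0+\sum_{j<k}A^j\emb(a_j).
\end{equation}
Guess $k\le n$, the letter $a_0$, and for each FNN node whether its argument is
$\ge0$ or $\le0$. Acceptance with these signs is a system of polynomially many
non-strict linear inequalities in $\bs h$, with coefficients of polynomial size.
Substitute \eqref{eq:state}, and clear the denominators that come from these
coefficients, from $\bs h_0$ and from $\emb$. The system becomes
\[
 \sum_{e=0}^{E}2^{-e}\bs v_e\ge\bs 0,\qquad E=\beta k .
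\]
Each $\bs v_e$ is an integer vector of polynomial size. It can be computed from
$e$ and the at most two letters $a_j$ with $e\in\{\alpha j,\beta j\}$. Define
carries componentwise by $\bs c_{E+1}=\bs0$ and
\begin{equation}\label{eq:carry}
 \bs c_e=\bs v_e+\lfloor\bs c_{e+1}/2\rfloor\qquad(0\le e\le E).
\end{equation}
By induction, $\bs c_e=\lfloor\sum_{e'\ge e}2^{e-e'}\bs v_{e'}\rfloor$. So the
carries have polynomial size, and the system holds iff $\bs c_0\ge\bs0$.

It remains to guess the letters and carries in an order that allows us to forget
them. Put $\rho=\beta/\alpha$ and split $\{1,\dots,E\}$ into the intervals
$I_r=\{e\le E\mid\rho^r\le e<\rho^{r+1}\}$. Since $\rho^\alpha\ge2$, only
$r\le\alpha\log_2E$ occur. Give $e\in I_r$ the \emph{key} $e/\rho^r$, a rational
number of polynomial size. For $j\ge1$, the letter $a_j$ occurs only in the
equations \eqref{eq:carry} for $e=\alpha j$ and $e=\beta j$, and these two
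indices have the same key.

For each non-empty interval, guess and store the carry at its least element.
Also maintain a pointer $e$, initially this least element, together with
$\bs c_e$. In one step, select all pointers of least key among those still
inside their intervals. Guess the letters occurring in their equations, guess
$\bs c_{e+1}$ for each selected pointer $e$, check the equations, and advance
these pointers. Keys increase strictly within an interval, so all equations with
a given key are checked in the same step. The letters just guessed are therefore
never needed again.

When all pointers have left their intervals, check that the last carry of each
interval equals the stored first carry of the next non-empty one, and that
$\bs c_{E+1}=\bs0$. Finally compute $\bs c_0$ from $a_0$ and $\bs c_1$ and test
$\bs c_0\ge\bs0$. At any time, polynomially many objects of polynomial size are
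stored.
\end{proof}

\section{Lower Bounds}

\subsection{Bounded Context Length}\label{sec:length}

We continue to write words as $w=a_{k-1}\cdots a_0$. First we show that one
layer can test identities between polynomials whose coefficients are spelled out
by $w$.

\begin{lemma}\label{lem:poly}
Fix integers $g_1,\dots,g_d\ge1$. Let polynomials $f_{c,i,a}\in\mathbb Z[z]$ be
given by their lists of coefficients, for $c\in\{0,1,2\}$, $1\le i\le d$ and
$a\in\Sigma$. For a word $w$ put
\[
 P_c(z)=\sum_{j<k}\sum_{i=1}^d f_{c,i,a_j}(z)\,z^{g_ij}.
\]
One can construct in polynomial time an SSM in $\Spow d$ that accepts $w$ iff
$P_0=1$ and $P_1=P_2=0$ in $\mathbb Z[z]$.
\end{lemma}

\begin{proof}
The three identities hold iff $P(y)=P_0(y^3)-1+yP_1(y^3)+y^2P_2(y^3)$ is the
zero polynomial. Let $C$ be the sum of the absolute values of all coefficients
of all $f_{c,i,a}$, and let $D$ be the least power of two above $C+1$. A
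monomial of $f_{c,i,a}$ contributes to a given power of $z$ for at most one $j$.
Hence all coefficients of $P$ have absolute value below $D$. If $P\neq0$ and
$P(1/D)=0$, then $D$ divides the leading coefficient of $P$, which is
impossible. So $P=0$ iff $P(1/D)=0$.

Take the gate $\mathrm{diag}(D^{-3g_1},\dots,D^{-3g_d})$, the initial state
$\bs 0$, and
\[
 \emb(a)_i=\sum_{c=0}^2D^{-c}f_{c,i,a}(D^{-3}).
\]
By \eqref{eq:state}, the coordinates of the last state sum to $P(1/D)+1$. The
SSM outputs $\relu$ of this sum.
\end{proof}

The identity $P_0=1$ will enforce a regular condition. Take a nondeterministic
finite automaton that rejects the empty word. We may assume that its states are
natural numbers, that $1$ is the only initial state and that $0$ is the only
final state. Suppose that each letter $a$ specifies a transition from $\src(a)$
to $\tgt(a)$. For any $g\ge1$, comparing coefficients shows that
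\begin{equation}\label{eq:run}
 \sum_{j<k}\bigl(\src(a_j)-z^g\,\tgt(a_j)\bigr)z^{gj}=1
\end{equation}
holds iff $a_0,a_1,\dots,a_{k-1}$ specifies an accepting run.

\begin{theorem}\label{thm:one}
$\SATlen[\Spow1]$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tiling} to a polynomial-space machine and an input $x$. We
obtain $T_x$, a polynomial width $N$ and an exponential bound $H$ on the height.
An automaton of polynomial size accepts the non-empty concatenations of rows of
width $N$. Let $\Sigma$ be its set of transitions, each of which carries a tile.
Use Lemma~\ref{lem:poly} with $d=g_1=1$. Let $P_0$ be the left side of
\eqref{eq:run} for $g=1$, let $P_2=0$, and let
\[
 P_1=\sum_{j<k}\bigl(z^N\up(a_j)-\low(a_j)\bigr)z^j .
\]
The identity $P_1=0$ says that $\low(a_{j+N})=\up(a_j)$ wherever both letters
exist, and that the first $N$ lower colours and the last $N$ upper colours are
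$0$. So the accepted words describe exactly the tilings of width $N$. Take
$n=NH$.
\end{proof}

For exponential $N$, the factor $z^N$ would require a weight with exponentially
many bits. Two further coordinates let us do without it.

\begin{theorem}\label{thm:three}
$\SATlen[\Spow3]$ is NEXPTIME-hard.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tiling} to a nondeterministic exponential-time machine and
an input $x$. We obtain a tile set $T$ and a number $K$ with polynomially many
bits. If $x$ is accepted, then $T$ has a tiling of width and height at most $K$.
Otherwise $T$ has no tiling. With $\kappa$ from Theorem~\ref{thm:baker}, put
\[
 B=2K^{\kappa+1},\qquad n=2(B+K).
\]

\emph{Construction.}
A \emph{marked row} is a row whose tiles are all annotated with the same pair
$(\mathit{in},\mathit{out})\in\{0,1,2\}^2$. We require that its lower colours
are all $0$ if $\mathit{in}=0$, and that its upper colours are all $0$ if
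$\mathit{out}=0$. Consider the concatenations of blank symbols and marked rows,
with blanks also allowed between the tiles of a row, that contain a marked row
with $\mathit{in}=0$. An automaton of polynomial size accepts these words.

A letter of $\Sigma$ is a transition of this automaton. If the transition reads
an annotated tile, the letter also carries two offsets $r\in\{0,1,2\}$ and
$r'\in\{0,1,2,3\}$, where $r'<2\cdot\mathit{in}$ whenever $\mathit{in}\ne0$. For
a letter $a$ with tile $\tau$, define
\begin{align*}
 \alpha(a)&=1+\up(\tau)+3\,[\text{the right colour of $\tau$ is }0],\\
 \beta(a)&=1+\low(\tau)+3\,[\text{the right colour of $\tau$ is }0].
\end{align*}
These numbers are non-zero. Each determines a colour and tells whether $\tau$
ends its row. Let $P_0$ be the left side of \eqref{eq:run} for $g=2$. For
$c\in\{1,2\}$ let
\begin{equation}\label{eq:match}
 P_c=\sum_{j:\ \mathit{out}(a_j)=c}\alpha(a_j)\,z^{3j+r(a_j)}
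 \;-\sum_{j:\ \mathit{in}(a_j)=c}\beta(a_j)\,z^{2cj+r'(a_j)},
\end{equation}
where blanks contribute nothing. Lemma~\ref{lem:poly} with
$(g_1,g_2,g_3)=(2,3,4)$ yields an SSM $\mathcal S\in\Spow3$ in polynomial time.

\emph{An accepted word yields a tiling.}
Since $P_0=1$, the letters $a_0,a_1,\dots$ spell a sequence of marked rows and
blanks. In each of the two sums in \eqref{eq:match}, the exponent increases
strictly with $j$ and the coefficients are non-zero. So $P_c=0$ implies that the
two sums have the same sequence of coefficients. Cut these sequences after the
entries that end a row. It follows that there are equally many rows with
$\mathit{out}=c$ and with $\mathit{in}=c$. Moreover, the $i$-th row $R$ of the
first kind and the $i$-th row $R'$ of the second kind have the same width and
satisfy $\up(R)=\low(R')$. Call $R'$ the successor of $R$.

Taking $c=1$ and $c=2$ together, the successor map is a bijection from the
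occurrences of rows with $\mathit{out}\ne0$ to those with $\mathit{in}\neq0$.
Start at a row with $\mathit{in}=0$ and follow successors. The map is injective
and the starting row is not in its image, so no occurrence is visited twice. We
therefore reach a row with $\mathit{out}=0$. The rows visited form a tiling.

\emph{A small tiling yields an accepted word.}
Let $R_0,\dots,R_{H-1}$ be a tiling of width $N$, with $N,H\le K$. Put
\[
 \theta_i=3^i/2^{\lfloor i\log_23\rfloor}\in[1,2).
\]
Then $3\theta_i=2c_i\theta_{i+1}$ for some $c_i\in\{1,2\}$. Mark $R_i$ with
$\mathit{in}=c_{i-1}$ and $\mathit{out}=c_i$, except that $R_0$ gets
$\mathit{in}=0$ and $R_{H-1}$ gets $\mathit{out}=0$. Place tile number $s$ of
$R_i$ at the index
\[
 j(i,s)=\lfloor\theta_i(B+s)\rfloor<n\qquad(0\le s<N).
\]
As $\theta_i\ge1$, this index increases strictly with $s$. For $i<i'<H$,
Theorem~\ref{thm:baker} gives
$|\theta_{i'}-\theta_i|\ge|\theta_{i'}/\theta_i-1|\ge K^{-\kappa}$. So any two
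rows $R_i,R_{i'}$ with $\theta_i<\theta_{i'}$ satisfy
\[
 \theta_{i'}B-\theta_i(B+N-1)\ge 2K-2(K-1)=2 .
\]
Thus the rows occupy pairwise disjoint intervals of indices. Fill all other
indices below $n$ with blanks, and choose an accepting run of the automaton.
This gives $P_0=1$.

For $i<H-1$ let
$e(i,s)=\lfloor3\theta_i(B+s)\rfloor=\lfloor2c_i\theta_{i+1}(B+s)\rfloor$. Give
tile $s$ of $R_i$ the offset $r=e(i,s)-3j(i,s)$, which lies in $\{0,1,2\}$. Give
tile $s$ of $R_{i+1}$ the offset $r'=e(i,s)-2c_i\,j(i+1,s)$, which lies in
$\{0,\dots,2c_i-1\}$. Set the remaining offsets to $0$. The term of the first
tile in the first sum of $P_{c_i}$ and the term of the second tile in the second
sum both have exponent $e(i,s)$. Their coefficients agree because
$\up(R_i)=\low(R_{i+1})$. Every term of $P_1$ and $P_2$ belongs to exactly one
such pair. So $P_1=P_2=0$, and $\mathcal S$ accepts a word of length $n$.
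\end{proof}

Unused coordinates can be added freely, so Theorems~\ref{thm:known},
\ref{thm:two}, \ref{thm:one} and~\ref{thm:three} give the following
classification.

\begin{corollary}\label{cor:length}
$\SATlen[\Spow d]$ is PSPACE-complete for $d\in\{1,2\}$ and NEXPTIME-complete
for every $d\ge3$. The problems $\SATlen[\Sst]$, $\SATlen[\Sti]$ and
$\SATlen[\Sdiag]$ are NEXPTIME-complete.
\end{corollary}

The SSM of Theorem~\ref{thm:three} accepts iff its three coordinates sum to $1$.
Hardness therefore needs no non-linearity, either in the gate or in the
read-out.

\subsection{Fixed-Width Arithmetic}\label{sec:width}

From now on, positions are numbered $1,2,\dots$ in reading order. We work over
an arithmetic of resolution $p\ge5$ and put $u=2^{-p}$. Let $\sigma=-1$ if the
rounding mode is down or towards zero, and $\sigma=1$ otherwise.

A stable SSM has to remember a failed check for an unlimited time. The dead band
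around a fixed point of the rounded recurrence makes this possible. A
\emph{latch} is a coordinate $g_t$ with gate $3/4$ and initial value $6$, whose
inputs are numbers $3/2+\sigma e_t\in F$ with $|e_t|\le1/8$. Its
\emph{deviation} is $\delta_t=\sigma(g_t-6)$.

\begin{lemma}\label{lem:latch}
The deviation of a latch is always a multiple of $u$ in $[-1/2,1/2]$. Moreover:
\begin{enumerate}
\item[(a)] If $e_t=0$, then $\delta_t$ lies between $0$ and $\delta_{t-1}$, and
$\delta_t>0$ iff $\delta_{t-1}>0$.
\item[(b)] If $e_1,\dots,e_t\ge0$ and one of them is at least $u$, then
$\delta_t\ge u$.
\item[(c)] The value $e_t=1/8$ takes deviations in $[-1/8,0]$ to $(0,1/8]$. The
value $e_t=-1/8$ takes deviations in $(0,1/8]$ to $[-1/8,0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|\delta_{t-1}|\le1/2$, then $\frac34g_{t-1}$ is within $3/8$ of $9/2$, and
$g_t$ is within $1/2$ of $6$. So both operations have results in $[4,8]$, where
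$F$ consists of the multiples of $u$. By the choice of $\sigma$,
\[
 \delta_t=r_2\bigl(r_1(\tfrac34\delta_{t-1})+e_t\bigr),
\]
where $r_1$ and $r_2$ round to a multiple of $u$, either upwards or to a nearest
one. In both cases $r_1(\frac34u)=u$. For a multiple $\delta$ of $u$, the number
$r_1(\frac34\delta)$ thus lies in $[u,\delta]$ if $\delta>0$ and in $[\delta,0]$
otherwise. This gives (a), and (b) follows by induction. For (c), note that
$3/32$ is a multiple of $u$. Hence $|\delta|\le1/8$ implies
$|r_1(\frac34\delta)|\le3/32$.
\end{proof}

\begin{lemma}\label{lem:monitor}
Consider a stable first layer of dimension at least two whose FNN computes
values $v_t\in[0,8]$ and $\fin_t\in\{0,1\}$ at each position $t$. It can be
completed to a stable SSM with two layers, with second gate $\frac34I$, that
treats a word of length $k$ as follows. It accepts if $\fin_k=1$ and all $v_t$
are $0$. It rejects if $\fin_k=0$ or some $v_t$ is at least $u$.
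\end{lemma}

\begin{proof}
The computed value of $v'_t=\relu(\frac18-\relu(\frac18-v_t))$ lies in
$[0,1/8]$. It is $0$ if $v_t=0$, and it is at least $u$ if $v_t\ge u$. Let the
first layer output $(\relu(\frac32+\sigma v'_t),\fin_t,0,\dots,0)$. The second
layer starts in $(6,0,\dots,0)$. Its first coordinate is a latch, and its other
coordinates stay in $[0,4]$. The SSM outputs
$\relu(\fin_k-\relu(\sigma g_k-6\sigma))$, where $\fin_k$ is read from the input
of the second layer. This equals $1$ iff $\fin_k=1$ and $\delta_k\le0$. Now
apply Lemma~\ref{lem:latch}(a) and~(b).
\end{proof}

These two lemmas already settle constant bit-width.

\begin{theorem}\label{thm:const}
If $F_b$ has resolution at least $5$, then $b$-$\SATfix[\Sst]$ is PSPACE-hard,
already for two layers.
\end{theorem}

\begin{proof}
We reduce from the problem in Theorem~\ref{thm:gkmp}. Let $\psi$ be the formula,
with $d\ge2$ variables. By negating variables, we may assume that the first
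assignment is $\bs0$. We may also assume that the second one, $\bs t$, is
different. The first layer consists of $d$ latches. The letters are $(i,+)$ and
$(i,-)$ for $1\le i\le d$. The embedding of $(i,\pm)$ gives $e_t=\pm1/8$ to
latch $i$ and $e_t=0$ to all others.

Let $\bs\beta_t\in\{0,1\}^d$ indicate which latches have positive deviation at
position $t$. The FNN computes each of these bits exactly. It starts from
$\relu(\delta_t)$ and applies $v\mapsto\relu(1-\relu(1-2v))=\min(1,2v)$ a total
of $p$ times. It then computes $v_t=[\bs\beta_t\not\models\psi]$ and
$\fin_t=[\bs\beta_t=\bs t]$ by Boolean gates, which are also exact. Apply
Lemma~\ref{lem:monitor}.

By Lemma~\ref{lem:latch}(a), a letter $(i,\pm)$ can change only bit $i$. So an
accepted word yields a path of satisfying assignments from $\bs0$ to $\bs t$.
Conversely, given such a path, write $(i,+)$ when it sets variable $i$ and
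$(i,-)$ when it resets it. By (a) and (c), all deviations stay in $[-1/8,1/8]$
and $\bs\beta_t$ follows the path. Hence this word is accepted.
\end{proof}

We turn to bit-widths that are part of the input. Put $\lambda=2^{-7}$. The next
lemma shows that a single coordinate gives exact access to polynomially many
recent letters, in spite of rounding.

\begin{lemma}\label{lem:window}
Let $\code\colon\Sigma\to\{1,\dots,56\}$ be injective. For a word
$a_1a_2\cdots$, let $W_0=0$ and $W_t=\lambda W_{t-1}+\code(a_t)/64$, computed
exactly. Let $C$ be a Boolean circuit that reads the last $K$ letters, where
positions before the word hold a padding symbol of code $0$. From $C$ one can
compute in polynomial time an FNN $G$ and a polynomially bounded number $q$ with
the following property. Over any arithmetic of resolution $p\ge q$, the network
$G$ maps every $\widetilde W\in F$ with $|\widetilde W-W_t|\le3u$ to exactly the
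outputs of $C$ at position $t$.
\end{lemma}

\begin{proof}
We first work with exact values. Put $W_t=0$ for $t<0$. We have $0\le W_t<0.9$
and $128W_t=2\,\code(a_t)+W_{t-1}$. Hence, for $1\le c\le56$,
\[
 [\code(a_t)\ge c]=\relu(128W_t-2c+1)-\relu(128W_t-2c).
\]
These bits sum to $\code(a_t)$, and $W_{t-1}=128W_t-2\,\code(a_t)$. Repeat this
$K$ times and append $C$. The result is an FNN of polynomial size with integer
parameters that maps $W_t$ to the desired bits. Let $\ell$ be its depth, and let
$s$ bound both $\ell$ and the number of inputs of a node.

Choose the least $\gamma\ge1$ such that the absolute values of the parameters of
each node sum to at most $2^{\gamma-1}$. Multiply all weights by $2^{-\gamma}$,
and the biases of layer $i$ by $2^{-\gamma i}$. As $\relu$ is positively
homogeneous, the outputs are multiplied by $\eta=2^{-\gamma\ell}$. Choose the
least $q\ge5$ with $(3+2s^2)2^{-q}\le\eta/4$, and let $p\ge q$. All parameters
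are now in $F$, and those of one node have absolute values summing to at most
$1/2$. A node performs at most $2s$ roundings, and $2su\le1/2$. So on input
$\widetilde W$ all intermediate values stay in $[-1,1]$. Each layer adds at most
$2su$ to the largest error and does not amplify earlier errors. Each output is
therefore within $(3+2s^2)u\le\eta/4$ of its exact value, which is $0$ or
$\eta$.

Now double each output $\gamma\ell$ times. As $\eta/4$ is a multiple of $u$, the
result lies in $[0,1/4]$ or in $[3/4,5/4]$, respectively. The map
$v\mapsto\relu(1-\relu(\frac32-2v))$ sends these intervals to exactly $0$ and
$1$, also under rounding.
\end{proof}

The following lemma is the core of the EXPSPACE lower bound.

\begin{lemma}\label{lem:main}
Given a tile set $T$ and a number $N\ge1$ in binary, one can compute in
polynomial time a stable SSM $\mathcal S$ with two layers of dimension five and
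a number $p_0\le N\cdot\mathrm{poly}(|T|+\log N)$ such that the following holds.
Over any arithmetic of resolution at least $p_0$ with the fixed rounding mode,
$\mathcal S$ accepts some word iff $T$ has a tiling of width $N$. Only the FNN
of the first layer depends on $T$ and $N$.
\end{lemma}

\begin{proof}
\emph{The recurrence.}
The alphabet consists of the bits $0,1$ and the $54$ \emph{data letters}
$(d^L,d^U,d^Y,d^Z)\in\{0,1,2\}^3\times\{0,1\}$. A bit $a$ is embedded as
$(\code(a)/64,0,0,0,0)$, and a data letter $a$ as
$(\code(a)/64,d^L,d^U,d^Y,d^Z)$. The first layer has initial state $\bs0$ and
gate
\[
 \mathrm{diag}(\lambda,\lambda,\lambda,\lambda^3,\lambda^3).
\]
We write $W,L,U,Y,Z$ for the exact values of its coordinates. For $p\ge21$ all
these constants are in $F$, and both the exact and the computed coordinates lie
in $[0,3]$. One step multiplies the error of a coordinate by at most $\lambda$
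and adds at most $2u$. So on every word, each computed coordinate is within $3u$
of the exact one.

\emph{The format of words.}
A \emph{cell} consists of $m-1$ bits followed by a data letter. The bits encode
an address in $\{0,\dots,12N-1\}$, a tile and a Boolean flag, so $m$ is
polynomial in the size of the input. A \emph{round} is a sequence of $12N$ cells
with the following properties.
\begin{enumerate}
\item The addresses are $0,\dots,12N-1$ in this order, and all flags are equal.
\item The tiles at the addresses $0,3,\dots,3(N-1)$ form a row
$\tau_0\cdots\tau_{N-1}$. If the flag is set, all its upper colours are $0$.
\item At address $3s$ with $s<N$, we have $d^L=\low(\tau_s)$ and
$d^U=\up(\tau_s)$. Elsewhere $d^L=d^U=0$.
\item We have $d^Y=0$ at all addresses outside $[2N,3N)\cup[6N,7N)$, and $d^Z=1$
exactly at address $0$.
\end{enumerate}
These conditions, and the return to address $0$ after a round, can be checked by
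comparing each cell with its three predecessors. The start of the word is
recognisable from the padding. So a circuit of polynomial size on the last $4m$
letters can compute the following bits.
\begin{itemize}
\item $\bad$ is $1$ iff the current letter breaks the pattern of $m-1$ bits and
one data letter, or completes a cell that fails one of these checks.
\item $\fin$ is $1$ iff the current letter completes a cell with address $12N-1$
whose flag is set.
\item $\off_L$ is $0$ iff the current letter completes a cell with address $3N$.
Likewise, $\off_U$ is $0$ iff it completes a cell with address $9N$.
\end{itemize}
Call a word \emph{well formed} if it is a concatenation of rounds whose last
round has its flag set. This holds iff $\bad=0$ at all positions and $\fin=1$ at
the last one. By Lemma~\ref{lem:window}, the FNN obtains all four bits exactly
from the first coordinate, provided that $p\ge q$.

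\emph{The two tests.}
Consider a well-formed word. Let $R_i$ be the row of round $i\ge0$, and put
$\up(R_{-1})=0^N$. Let $C_i$ and $D_i$ be the words formed by the digits $d^Y$
of round $i$ at the addresses in $[2N,3N)$ and in $[6N,7N)$. Put
\[
 \zeta=\lambda^{3m},\qquad
 \langle c_0\cdots c_{N-1}\rangle=\sum_{s<N}c_s\,\zeta^{N-s}.
\]
At the end of a cell, a digit written $j$ cells earlier has weight $\zeta^{j/3}$
in $L$ and $U$. It has weight $\zeta^j$ in $Y$ and $Z$.

Consider the end of the cell with address $3N$ in round $i$. The digit $d^L$ at
address $3s$ and the digit $d^Y$ at address $2N+s$ both have weight
$\zeta^{N-s}$. The non-zero digits of earlier rounds have weights $\zeta^j$ with
distinct integers $j$, where $j>4N$ in $L$ and $j>8N$ in $Y$. Hence
\begin{equation}\label{eq:testL}
 L-Y=\langle\low(R_i)\rangle-\langle C_i\rangle+\epsilon,
 \qquad|\epsilon|\le\zeta^{4N},\qquad \zeta^{3N}\le Z\le2\zeta^{3N}.
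\end{equation}

Now consider the end of the cell with address $9N$. The digit $d^U$ at address
$3s$ and the digit $d^Y$ at address $6N+s$ both have weight $\zeta^{3N-s}$. The
digit $d^U$ at address $3s$ of round $i-1$ lies $21N-3s$ cells back. It has
weight $\zeta^{7N-s}$, and so has the digit $d^Y$ at address $2N+s$ of round
$i$. All other non-zero digits have weights $\zeta^j$ with $j>10N$ in $U$ and
$j>14N$ in $Y$. Hence
\begin{equation}\label{eq:testU}
\begin{gathered}
 U-Y=\zeta^{2N}\bigl(\langle\up(R_i)\rangle-\langle D_i\rangle\bigr)
 +\zeta^{6N}\bigl(\langle\up(R_{i-1})\rangle-\langle C_i\rangle\bigr)+\epsilon,\\
 |\epsilon|\le\zeta^{10N},\qquad\zeta^{9N}\le Z\le2\zeta^{9N}.
\end{gathered}
\end{equation}

With $(X,J)=(L,N)$ or $(X,J)=(U,7N)$, both statements have the form
\[
 X-Y=\sum_{j=1}^Jc_j\zeta^j+\epsilon,\qquad|\epsilon|\le\zeta^{J+3N},\qquad
 \zeta^{J+2N}\le Z\le2\zeta^{J+2N},
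\]
where each $c_j\in\{-2,\dots,2\}$ is the difference of the two digits of weight
$\zeta^j$. Say that the test \emph{passes} if all $c_j$ are $0$. By
\eqref{eq:testL} and \eqref{eq:testU}, both tests of round $i$ pass iff
\begin{equation}\label{eq:pass}
 \low(R_i)=C_i=\up(R_{i-1})\qquad\text{and}\qquad D_i=\up(R_i).
\end{equation}
Put $\mu=\zeta^{9N}/2$, and recall that $\zeta\le2^{-21}$. If a test passes,
then
\[
 |X-Y|-Z\le\zeta^{J+3N}-\zeta^{J+2N}\le-\mu .
\]
If it fails, the first non-zero term dominates the sum, so
$|\sum_jc_j\zeta^j|\ge\zeta^J/2$. Then
\[
 |X-Y|-Z\ge\zeta^J/2-3\zeta^{J+2N}\ge\mu .
\]

\emph{The tests under rounding.}
Let $p_0=\max(q,189mN+5)$. Then $p\ge p_0$ implies $16u\le\mu$. For
$X\in\{L,U\}$, the FNN has the two nodes $\relu(X-Y-Z)$ and $\relu(Y-X-Z)$,
applied to the computed coordinates. All partial sums lie in $[-6,3]$. The
argument of each node has an error of at most $9u$ from the coordinates and at
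most $5u$ from its own operations. So at a test that passes, both nodes are $0$.
At a test that fails, one of them is at least $u$.

Replace each such node value $y\in[0,3]$ by $\relu(y-3\,\off_X)$. This keeps $y$
at the test for $X$ and gives $0$ elsewhere. Let $v_t$ be the sum of $\bad$ and
the four resulting values. At most one of $\off_L$ and $\off_U$ is $0$, so
$v_t\in[0,7]$ on every word. Let $\mathcal S$ be the SSM given by
Lemma~\ref{lem:monitor}.

If a word is not well formed, then some $v_t$ is at least $1$ or $\fin=0$ at the
end, so it is rejected. A well-formed word has $v_t=0$ throughout if all tests
pass, and some $v_t\ge u$ otherwise. Thus $\mathcal S$ accepts exactly the
well-formed words that satisfy \eqref{eq:pass} in every round. The rows of such
a word form a tiling of width $N$. Conversely, a tiling of width $N$ yields such
a word: write one round for each row, define $C_i$ and $D_i$ by \eqref{eq:pass},
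and set the flag in the last round only.
\end{proof}

\begin{theorem}\label{thm:expspace}
For every fine family, $\SATbin[\Sst]$ is EXPSPACE-hard and $\SATun[\Sst]$ is
PSPACE-hard. Both bounds hold for two layers of dimension five, with a fixed
alphabet, a fixed embedding and fixed gates.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tiling} to an exponential-space machine and an input $x$.
We obtain $T_x$ and a number $N$ with polynomially many bits such that $x$ is
accepted iff $T_x$ has a tiling of width $N$. Lemma~\ref{lem:main} yields
$\mathcal S$ and $p_0$. Since the family is fine, there are integer constants
$b_0$ and $c$ such that $F_b$ has resolution at least $p_0$ for $b=(p_0+b_0)^c$.
This number has polynomially many bits, so $(\mathcal S,b)$ is the required
instance. For a polynomial-space machine, $N$, $p_0$ and $b$ are polynomially
bounded, and $b$ can be written in unary.
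\end{proof}

Together with Theorems~\ref{thm:known} and~\ref{thm:const}, this gives our
second classification.

\begin{corollary}\label{cor:width}
Let $\mathfrak S$ be one of $\Sst$, $\Sti$ and $\Sdiag$. For every fine family,
$\SATbin[\mathfrak S]$ is EXPSPACE-complete and $\SATun[\mathfrak S]$ is
PSPACE-complete. If $F_b$ has resolution at least $5$, then
$b$-$\SATfix[\mathfrak S]$ is PSPACE-complete.
\end{corollary}

A fixed-point family may fail to be fine because it spends almost all bits on
the integer part. In that case there is room for very large counters. If we
allow the gate entries $0$ and $1$, we can then reuse the idea behind the
undecidability proof of \cite{AL}.

\begin{theorem}\label{thm:split}
Suppose that, for all large $b$, the arithmetic $F_b$ is fixed-point with a sign
bit, at least four integer bits and $f(b)\ge5$ fractional bits, where $f$ is
computable in polynomial time from $b$ in binary. Then
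$\SATbin[\Sti\cap\Sdiag]$ is EXPSPACE-complete, already for two layers.
\end{theorem}

\begin{proof}
Only hardness needs a proof. Fix a language in EXPSPACE and an input $x$. By the
simulation of tapes by counters \cite{FMR}, we can compute in polynomial time a
deterministic counter machine and a binary number $s$ with the following
properties. Started with empty counters, the machine keeps all counters below
$2^s$, and it reaches its final state iff $x$ is in the language. We may assume
that the initial state is not final and that every transition changes the state.
Also compute $\mathcal S$ and $p_0$ as in Theorem~\ref{thm:expspace}. Let
$b=p_0+s+b_0$ for a sufficiently large constant $b_0\ge3$. If $f(b)\ge p_0$,
output $(\mathcal S,b)$.

Otherwise $F_b$ has more than $s+1$ integer bits, and we use the following SSM.
Its letters are the transitions of the counter machine. The first layer has one
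coordinate with gate $1$ for each counter and each state. Initially the
coordinate of the initial state is $1$ and all others are $0$. A transition adds
its effect to the counters, subtracts $1$ at its source state and adds $1$ at
its target state. Further coordinates with gate $0$ hold a one-hot code of the
current letter. From these, the FNN computes the bit $\fin_t$, which says that
the target state is final.

Suppose that the earlier letters follow the run of the machine. Then the current
letter continues the run iff, after the update, no coordinate is negative and
the counter tested for zero, if there is one, is $0$. Under this supposition all
coordinates are integers in $[-1,2^s]$ and are computed exactly. So the nodes
$\relu(-h)$ and $\relu(1-\relu(h))$ for the coordinates $h$, followed by Boolean
gates, give a bit $v$ that reports the first wrong letter. Overflows may occur
after that letter. However, $v_t=\relu(1-\relu(1-v))$ lies in $[0,1]$ for every
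non-negative $v\in F_b$, and $\fin_t$ remains exact. The construction of
Lemma~\ref{lem:monitor} does not depend on the gate of the first layer. It gives
an SSM that accepts exactly the runs ending in the final state.
\end{proof}

\section{Outlook}

The algorithms of \cite{AL} for binary context length and for fixed-width
arithmetic are optimal in terms of complexity classes. In these settings,
input-dependent gates do not make satisfiability harder than constant, diagonal
and contracting ones. When the context length or the bit-width is given in
binary, even fixing the depth and the dimension at small constants does not
help.

Some finer questions remain open. We do not know whether one stable layer
suffices for EXPSPACE-hardness, or whether dimension five can be lowered. The
threshold in Corollary~\ref{cor:length} concerns gate entries that are powers of
$1/2$. For two unrelated rates, such as $1/2$ and $1/3$, the carry argument of
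Theorem~\ref{thm:two} does not apply. Theorem~\ref{thm:const} covers bfloat16
and fixed-point formats from ten bits on, but not narrower formats.

Finally, the two main reductions depend on differences between states that are
doubly exponentially small. It is natural to ask how far the complexity drops
when a verifier only has to be correct on models that accept or reject with a
prescribed margin.

\appendix
\section{Missing Proof from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:tiling}]
Let $M$ have states $Q$, final state $q_f$, tape alphabet $\Gamma$ and blank
$\square$. At first we allow the vertical colours
$\{0\}\cup\Gamma\cup(Q\times\Gamma)$. We write a tile as (left, lower, upper,
right). Symbolic horizontal colours stand for distinct fresh non-zero numbers.
Let $c_1\cdots c_k$, with $k=|x|+1$, be the initial configuration on the first
$k$ cells. There are three groups of tiles.
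\begin{itemize}
\item The \emph{initial tiles} are $(i-1,0,c_i,i)$ for $1\le i\le k$, together
with $(k,0,\square,k)$ and $(k,0,\square,0)$.
\item The \emph{step tiles} include $(*,e,e,*)$ for all $e\in\Gamma$. A
transition from $(q,a)$ to $(q',a')$ that moves right contributes
$(*,(q,a),a',q'_{\rightarrow})$ and $(q'_{\rightarrow},e,(q',e),*)$ for all
$e\in\Gamma$. One that moves left contributes $(q'_{\leftarrow},(q,a),a',*)$ and
$(*,e,(q',e),q'_{\leftarrow})$. We add all variants in which occurrences of $*$
are replaced by $0$.
\item The \emph{final tiles} are $(0,(q_f,\square),0,\#)$, $(\#,\square,0,\#)$
and $(\#,\square,0,0)$.
\end{itemize}
The groups share no non-zero horizontal colour, so each row uses a single group.
Only initial tiles have lower colour $0$. Hence the first row of a tiling has
the initial configuration, padded with blanks, as its upper word. Suppose that
the lower word of a row of step tiles is a configuration. Then exactly one tile
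applies a transition, its neighbour in the direction of the move receives the
new state, and all other tiles copy their symbol. So the upper word is a
successor configuration. Only final tiles have upper colour $0$, and the lower
word of a row of final tiles is the accepting configuration. Thus every tiling
contains an accepting run. Conversely, an accepting run with $t$ steps on at
most $S\ge k+1$ cells gives a tiling of width $S$ and height $t+2$.

It remains to reduce the vertical colours to $\{0,1,2\}$. Encode $0$ by $0^c$,
and the other vertical colours injectively by words in $\{1,2\}^c$, where $c$
depends only on $M$. Cut each tile into $c$ consecutive pieces that carry these
code words and are joined by horizontal colours used nowhere else. Every row of
pieces is a concatenation of whole tiles. So the new tilings are exactly the old
ones, with their width multiplied by $c$.
\end{proof}

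\end{document}
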